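\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE OSTROVSKY--SIROTA\\[2mm]
EXPONENTIAL BOUND FOR MARTINGALES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Ostrovsky and Sirota estimated the tail of the
normed supremum of a martingale whose standardized values satisfy a uniform
exponential moment bound, or the corresponding tail bound. We prove their
theorem from the definition of a martingale, with one stopping time. Under
the moment hypothesis the only other tool is the inequality $1+y\le e^y$,
and the resulting constant cannot be improved in general. The tail
hypothesis is treated directly, without any equivalence of norms.

\section*{1. Introduction. Notation. The problem.}

Consider, on a probability space $(\Omega,F,\PP)$, a martingale
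$(S(n),F(n))$, $n\ge1$, with
\[
\E S(n)=0,\qquad 0<\sigma^2(n)=\E S^2(n)<\infty .
\]
Its increments are orthogonal, so $\sigma(n)$ does not decrease. Fix a
non-random positive non-decreasing sequence $v(n)$, and for $u>0$ put
\[
W(v;u)=\PP\Big(\sup_n\frac{S(n)}{\sigma(n)v(n)}>u\Big),\qquad
W_+(v;u)=\PP\Big(\sup_n\frac{|S(n)|}{\sigma(n)v(n)}>u\Big).
\]
The letter $T$ stands for the family of all partitions $R$ of
$\{1,2,\ldots\}$ into consecutive finite intervals $[A(k),B(k)]$, $k\ge1$.
We write $\E[Y;D]=\E(Y1_D)$ and $y_+=\max(y,0)$.

Ostrovsky and Sirota [1] bounded $W$ and $W_+$ by a series over an arbitrary
$R\in T$, under either of the conditions (2), (3) below. Their estimate is a
non-asymptotic counterpart of the Law of Iterated Logarithm (LIL).

{\bf We aim to prove this bound, for all $u>0$ and all partitions, using
nothing about martingales beyond their definition.}

The proof in [1] applies Doob's $L_p$ inequality on each interval for every
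$p\ge2$. It passes from exponential bounds to moments and back by the norm
equivalence of Kozachenko and Ostrovsky [2]. A remark in [1] points to
Kolmogorov's inequality as an alternative, and this leads to the shortest
earlier argument known to us: show by the conditional Jensen inequality that
$\exp(\lambda S(n))$ is a submartingale, apply the Kolmogorov--Doob maximal
inequality on each interval, and take a union bound. Arguments of this type
are standard in the finite-time LIL; see [3], [4] and the discussion in
[5, Section 2.5].

Our ingredients are classical too. Splitting an event by the time of first
passage is Kolmogorov's device, and it underlies the maximal inequality
[6, Ch.~VII, Theorem 3.2]. For a constant boundary, the linear estimate (6)
below belongs to the line of work of Blackwell and Dubins [7], Brown, Hobson
and Rogers [8], and Henry-Labord\`ere et al.\ [9, Proposition 3.1]. Majorants
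of $1+y$ like those we insert in it are studied systematically by Pinelis
[10]. Our observation is that this linear estimate, written for the first
passage over the whole curved boundary, gives both forms of the theorem at
once.

\section*{2. Result.}

Let $0<\lambda_0\le\infty$. The class $\Phi$ consists of the even convex
$C^2$ functions $\phi$ on $(-\lambda_0,\lambda_0)$ with
\[
\phi(0)=0,\qquad \phi''(0)>0,\qquad
\lim_{\lambda\to\lambda_0}\phi(\lambda)/\lambda=\infty ,
\]
extended by $+\infty$ outside this interval. The condition $\phi''(0)>0$ is
all that we keep of the strong convexity assumed in [1], and only part (b)
of the Theorem uses it. As $\phi$ is even, its Young--Fenchel transform is
\[
\phi^*(y)=\sup_{\lambda\ge0}\,(\lambda y-\phi(\lambda)),\qquad y\ge0 .
\]
Part (b) needs two properties of this transform:
\begin{equation}
\phi^*(sy)\ge s\,\phi^*(y)\quad(s\ge1),\qquad\quad
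\phi^*(y)=O(y^2)\quad(y\to0).
\end{equation}
The first holds because $\phi\le s\phi$. For the second, take
$\alpha,\delta>0$ with $\phi(\lambda)\ge\alpha\lambda^2$ on $[0,\delta]$. By
convexity $\phi(\lambda)\ge\alpha\delta\lambda$ for $\lambda\ge\delta$, so
$\phi^*(y)\le y^2/(4\alpha)$ for $y\le\alpha\delta$.

The hypothesis of [1] comes in two forms, each with a constant
$K\in(0,\infty)$. The {\it moment form} is
\begin{equation}
\E\exp\big(\lambda S(n)/\sigma(n)\big)\le\exp\phi(K\lambda),
\qquad n\ge1,\ \lambda\in\mathbb R ,
\end{equation}
which in the notation of [1] reads
$\sup_n\|S(n)\|B(\phi)/\sigma(n)\le K$. (If the norm is defined by testing
only $|\lambda|<\lambda_0$, replace $K$ by $\max(K,1)$.) The {\it tail form}
is, for both signs,
\begin{equation}
\PP\big(\pm S(n)/\sigma(n)>t\big)\le\exp\big(-\phi^*(t/K)\big),
\qquad n\ge1,\ t\ge0 .
\end{equation}
Finally, for $R\in T$ set
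\[
Q(R,v,u)=\sum_{k=1}^\infty
\exp\Big(-\phi^*\Big(\frac{u\,\sigma(A(k))\,v(A(k))}{\sigma(B(k))}\Big)\Big).
\]

\noindent{\bf Theorem} (Ostrovsky--Sirota). {\it Let $S$ and $v$ be as in
Section 1, and let $\phi\in\Phi$. The inequalities
\begin{equation}
W(v;u)\le\inf_{R\in T}Q(R,v,Cu),\qquad
W_+(v;u)\le2\inf_{R\in T}Q(R,v,Cu)
\end{equation}
hold for all $u>0$

{\rm(a)} under condition {\rm(2)}, with $C=1/K$;

{\rm(b)} under condition {\rm(3)}, with some $C=C(\phi,K)>0$.}

\medskip
In [1] the constant is written $C(\phi)$, with $K$ suppressed, and the
estimate for $W_+$ is only called analogous. Example A shows that neither
the dependence on $K$ nor the factor in front of the second infimum can be
omitted.

\medskip
\noindent{\bf Proof.} Let $\tau$ be the first $n$ with
$S(n)>u\,\sigma(n)v(n)$, and $\tau=\infty$ if there is none. For every
$R\in T$,
\[
W(v;u)=\PP(\tau<\infty)=\sum_k\PP\big(A(k)\le\tau\le B(k)\big).
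\]
So we fix an interval $[a,b]$, put
\begin{equation}
D=\{a\le\tau\le b\},\qquad X=\frac{S(b)}{\sigma(b)},\qquad
x=\frac{u\,\sigma(a)v(a)}{\sigma(b)},
\end{equation}
and show that $\PP(D)\le\exp(-\phi^*(Cx))$. The bound for $W_+$ then follows
by adding the bounds for $S$ and $-S$.

Since $\{\tau=n\}\in F(n)$ and $\sigma v$ does not decrease,
\[
\E[X;D]=\frac1{\sigma(b)}\sum_{n=a}^b\E[S(n);\tau=n]\ge x\,\PP(D).
\]
In other words,
\begin{equation}
\PP(D)\le\E\big[1+\lambda(X-x);\,D\big]\qquad\mbox{for all }\lambda\ge0 .
\end{equation}

{\bf (a)} By $1+y\le e^y$ and (2),
\[
\PP(D)\le\E\,e^{\lambda(X-x)}\le\exp\big(\phi(K\lambda)-\lambda x\big).
\]
The infimum over $\lambda\ge0$ is $\exp(-\phi^*(x/K))$. This proves (a).

\medskip
{\bf (b)} Put $z=\phi^*(x/(2K))$. If $z\ge1$, take $\lambda=2/x$ in (6). By
(3) and (1),
\[
\PP(D)\le\E\Big(\frac{2X}x-1\Big)_+
=\int_1^\infty\PP\Big(X>\frac{sx}2\Big)\,ds
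\le\int_1^\infty e^{-sz}\,ds\le e^{-z}.
\]
If $z<1$, take $\lambda=2x/(1+x^2)$ in (6) and use $1+y\le(1+y/2)^2$. As
$\E X=0$ and $\E X^2=1$, we get Cantelli's bound
\[
\PP(D)\le\E\Big(\frac{1+xX}{1+x^2}\Big)^2=\frac1{1+x^2}.
\]
By the second relation in (1), there is $c=c(\phi,K)\in(0,1]$ such that
\[
\log(1+t^2)\ge c\,\min\big\{1,\ \phi^*(t/(2K))\big\}\qquad\mbox{for all }t>0.
\]
Hence $\PP(D)\le e^{-cz}$ in both cases. The first relation in (1), with
$s=1/c$, gives $cz\ge\phi^*(cx/(2K))$. This proves (b) with $C=c/(2K)$.
\hfill$\Box$

\section*{3. Examples.}

The first example concerns the constants in (4). The other two show that (6)
also handles tails heavier than exponential.

\medskip
{\bf A.} Take $S(n)=\xi$ for all $n$, where $\E\xi=0$ and $\E\xi^2=1$. Let
$R_0$ be the partition with $A(k)=2k-1$. For $v(n)=n$ we have
$W(v;u)=\PP(\xi>u)$.

Let $\xi$ be standard Gaussian and $\phi(\lambda)=\lambda^2/(2K^2)$. Then
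(2) holds, and as $u\to\infty$
\[
\log W(v;u)\sim-u^2/2,\qquad \log Q(R_0,v,Cu)\sim-(CKu)^2/2 .
\]
Thus in general the constant $1/K$ in (a) cannot be increased.

Next let $\phi(\lambda)=\lambda^2/2$ and $h\ge1$. Let $\xi$ take each of the
values $\pm h$ with probability $1/(2h^2)$ and vanish otherwise. Since
$\E e^{\lambda\xi}\le\cosh(h\lambda)\le e^{h^2\lambda^2/2}$, conditions (2)
and (3) hold with $K=h$. For fixed $C>0$ and $h\to\infty$,
\[
W(v;h/2)=1/(2h^2),\qquad Q(R_0,v,Ch/2)\sim\exp(-C^2h^2/8).
\]
So $C$ has to depend on $K$.

In the last example take $h=1$ and $v(n)=L^{n-1}$ with $L>1$. Then
$W_+(v;1/2)=1$, while $Q(R_0,v,C/2)\to\exp(-C^2/8)<1$ as $L\to\infty$. So the
factor $2$ in (4) cannot be replaced by $1$, whatever $C>0$ is.

\medskip
{\bf B.} In place of (2) or (3), assume that for some $M,K,r>0$
\begin{equation}
\PP\big(S(n)/\sigma(n)>t\big)\le M\exp\big(-(t/K)^r\big),
\qquad n\ge1,\ t\ge0 .
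\end{equation}
For $r<1$ the exponential moments of $S(n)$ may be infinite. Take the LIL
norming
\[
v_r(n)=\Big[\log\Big(e+\log\frac{\sigma(n)}{\sigma(1)}\Big)\Big]^{1/r}.
\]
Then for every $\theta\in(0,1)$, with no assumption on the growth of
$\sigma$,
\begin{equation}
W(v_r;u)\le C_1(M,r,\theta)\,\exp\big(-(\theta^2u/K)^r\big),\qquad u>0 .
\end{equation}

To prove this, put $q=(\theta^2u/K)^r$ and $\beta=\log(1/\theta)$. Choosing
$C_1\ge e^2$, we may suppose that $q\ge2$. The sets
\[
I_j=\{n:\ \theta^{-j}\le\sigma(n)/\sigma(1)<\theta^{-j-1}\},\qquad j\ge0,
\]
are intervals, possibly empty or infinite, and they cover all $n\ge1$. Let
$[a,b]\subset I_j$ be finite, and keep the notation (5). Then
$x\ge\theta u\,v_r(a)$, so
\[
w:=(\theta x/K)^r\ge q\log(e+j\beta)\ge1 .
\]
Take $\lambda=1/((1-\theta)x)$ in (6). Since $ws^r\ge w+s^r-1$ for $s\ge1$,
\[
\PP(D)\le\frac{\theta}{1-\theta}\,\E\Big(\frac X{\theta x}-1\Big)_+
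\le\frac{M\theta}{1-\theta}\int_1^\infty e^{-ws^r}ds
\le C_2(M,r,\theta)\,e^{-w}.
\]
Letting $[a,b]$ exhaust $I_j$, we obtain
\[
\PP(\tau\in I_j)\le C_2(e+j\beta)^{-q}\le C_2\,e^{-q}\,(1+j\beta/e)^{-2}.
\]
Summation over $j$ gives (8).

\medskip
{\bf C.} Let $\epsilon(i)$ be independent symmetric signs, and consider, as
in [1], the martingale
\[
S(n)=\sum_{1\le i_1<\cdots<i_d\le n}\epsilon(i_1)\cdots\epsilon(i_d),
\qquad \sigma^2(n)=\binom nd,
\]
with time counted from $n=d$. By [11, Theorem 9.23], a non-zero polynomial
$f$ of degree at most $d$ in such signs satisfies
\[
\PP\big(|f|\ge t\,(\E f^2)^{1/2}\big)\le\exp\Big(-\frac d{2e}\,t^{2/d}\Big),
\qquad t\ge(2e)^{d/2}.
\]
Therefore (7) and (8) hold with $r=2/d$, $M=e^d$ and $K=(2e/d)^{d/2}$. This
includes $d\ge3$, where $t^{2/d}$ is not convex and so is not of the form
$\phi^*$.

\section*{4. Concluding remarks.}

{\bf 1.} Under (2), the Jensen--Doob argument recalled in Section 1 is
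already short, and it also yields $C=1/K$. The saving there is accordingly
modest. We keep the first-passage step, which that argument contains inside
the maximal inequality, and perform it on $S$ itself with a single stopping
time. The conditional Jensen inequality, the auxiliary submartingales and
the maxima over intervals then disappear, and the union bound becomes an
identity.

{\bf 2.} Under (3) the saving is larger. Both earlier arguments first have
to convert the tail bound into a bound on moments or exponential moments,
which is done by the theory of [2]. Here two explicit values of $\lambda$ in
(6) replace that conversion.

{\bf 3.} Part (a) uses the martingale property only through the inequality
$\E[S(b)-S(n);\tau=n]\ge0$, and it does not use that $\sigma^2$ is the
variance. Under (2), the bound for $W$ therefore holds for submartingales,
with any positive non-decreasing sequence in the role of $\sigma$.

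\end{document}
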